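\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Optimal Rates for Multi-Sensor Adaptive Search\\ with Convex Fields of View}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cameras, radars and other search sensors usually observe one convex region at a time. The known optimal policies for noisy multi-sensor search allow arbitrary measurable regions, and in each stage they reduce the expected posterior entropy by $\varphi^*$, the sum of the sensors' channel capacities. In this paper, we determine what a large team can achieve when every field of view is convex. For $M$ sensors in dimension $d$, the optimal long-run entropy reduction per stage is
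\[
(1+o(1))\,\min\Big\{\varphi^*,\ d\log\max\big(M^{1/2},\,M/d^{3/4}\big)\Big\}
\]
as $M\to\infty$, uniformly in $d$. In high dimension, capacities therefore add until their sum reaches about $\frac12 d\log d$. Beyond this point the rate grows logarithmically in $M$, with a second transition at $M=d^{3/2}$. We attain the rate with two policies, one based on spherical shells and one on random polytopes. The matching upper bound cannot be obtained from a one-stage bound valid for all posteriors. We prove it by decomposing the posterior, stage after stage, into Gaussian distributions whose variance is hidden from the searcher.
\end{abstract}

\section{Introduction}

Surveillance, inspection and imaging systems often direct many steerable sensors at the task of locating one object. The designer of such a system needs to know how much faster the search becomes as sensors are added. The answer depends on the noise, and also on the shapes that a sensor can observe. We study a basic restriction on shape: each field of view must be convex.

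Classical search theory allocates effort over a region with little reference to individual fields of view \cite{Stone}. Adaptive search by noisy yes/no questions goes back to Horstein \cite{Horstein} and to Burnashev and Zigangirov \cite{BZ}. Jedynak et al.\ \cite{JFS} took the posterior differential entropy as the objective, and showed that the optimal gain per question is the capacity of the sensor's error channel.

Tsiligkaridis et al.\ \cite{TSH} extended this formulation to teams of sensors. Ding and Casta\~n\'on \cite{DC}, whose work is our starting point, showed for general error models that an optimal team observes regions that are \emph{independent events} under the posterior. The gain per stage is then the sum $\varphi^*$ of the capacities, and simultaneous sensing is as good as sequential sensing. Independent regions are complicated, however: the three-sensor example in \cite{DC} already needs a disconnected one. That paper closes by posing the problem of geometric constraints on the field of view, for which its authors expect bounds and approximations rather than a characterization.

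Much of the work on restricted questions concerns one question at a time, for example generalized binary search \cite{Nowak} and search with connected intervals \cite{CJ}. For simultaneous comparisons on a line, a logarithmic speed-up is classical \cite{Snir}. It follows from the small number of possible answer patterns, and the same counting handles half-spaces. Counting does not handle convex sets, since $M$ convex sets in the plane can produce all $2^M$ patterns \cite{RRS}. We know of no earlier determination of the rate for teams with convex fields of view in dimension $d\ge2$.

In this paper, we find this rate to first order for large teams, simultaneously in all dimensions (Theorem \ref{thm:main}). Elementary arguments leave a gap of order $d\log d$. This is as large as the rate itself when $M$ is polynomial in $d$, and neither elementary bound turns out to be correct there. The true rate has three regimes. One consequence is a sharp team size up to which the additivity in \cite{DC} survives. Another is that general convex fields of view outperform half-spaces by an unbounded factor.

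Our proofs borrow several ideas. The polytope policy adapts the random sets with which Nazarov \cite{Nazarov} showed that Ball's bound $O(d^{1/4})$ on Gaussian surface area \cite{Ball} is sharp. We also use dithered quantization \cite{GS}, the backtracking walk of Feige et al.\ \cite{FRPU}, and the familiar fact that convex sets shatter points on a sphere. The upper bound reveals the object gradually through Gaussian noise, as in stochastic localization \cite{Eldan}, and freezes the directions of nearly tight constraints, as in the walk of Lovett and Meka \cite{LM}. That spreading out the radius of a measure reduces the surface area of convex sets is known from Livshyts \cite{Livshyts}. The main new step is a decomposition that determines $M$ convex queries at once and reproduces a hidden radius for the next stage.

The rest of the paper is organized as follows. Section \ref{sec:model} gives the model and the main theorem. Section \ref{sec:policies} constructs the policies, and Section \ref{sec:upper} develops the upper bound. Section \ref{sec:conclusion} discusses what remains open. Proofs are collected in the Appendix.

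\section{Boolean Multi-Sensor Search with Convex Fields of View}
\label{sec:model}

\subsection{The Convex Multi-Sensor Model}

The object location $X$ has a density $p_0$, of finite differential entropy, on a compact subset of $\R^d$. At stage $n$, sensor $m\in\{1,\dots,M\}$ is assigned a closed convex set $A_n^{(m)}$, its \emph{sensing mode}. Let $Z_n^{(m)}$ be the indicator of the event $X\in A_n^{(m)}$. When $Z_n^{(m)}=i$, the sensor reports a value with distribution $f_i^{(m)}$. The noise is independent across sensors and stages.

The error models $(f_0^{(m)},f_1^{(m)})$ are taken from a fixed finite list $\mathcal F$ of pairs of distinct distributions on a finite alphabet. Noiseless sensors are allowed. Logarithms are natural, and $c,C$ denote positive constants that depend only on $\mathcal F$ and may change from line to line. The sum $\varphi^*$ of the $M$ channel capacities satisfies $cM\le\varphi^*\le M\log 2$.

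A policy $\pi$ chooses the $M$ modes of stage $n$ from the history $D_{n-1}$. It may randomize, and its random choices are part of the history. With $p_N$ the posterior density and $H$ the entropy, define
\[
I_N=\sup_\pi\big\{H(p_0)-E[H(p_N)]\big\}=\sup_\pi I(X;D_N),\qquad
\underline R=\liminf_{N\to\infty}\frac{I_N}{N},\qquad
\overline R=\limsup_{N\to\infty}\frac{I_N}{N}.
\]
If all measurable modes are allowed, the optimal reduction is exactly $N\varphi^*$ \cite[Propositions 3.3 and 3.4]{DC}. Hence $\overline R\le\varphi^*$.

For $d\ge2$ no better bound holds for a single stage. Indeed, let the posterior live in tiny balls around $2^M$ points of a circle, with the optimal product weights. Convex hulls of subfamilies of these balls then gain exactly $\varphi^*$. The question is how quickly a policy can create such favorable posteriors.

\subsection{The Optimal Rate of Entropy Reduction}

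We first record what elementary arguments give.

\begin{proposition}\label{prop:elementary}
Let $p_0$ be uniform on $[0,1]^d$ and let $M\ge d$. For every $N$,
\[
d\log(M/d)-Cd\ \le\ I_N/N\ \le\ d\log(2M).
\]
The lower bound is attained with half-spaces. For any posterior, $M$ half-spaces gain at most $d\log(eM/d)$ in one stage.
\end{proposition}

Thus the rate is $d\log M+O(1)$ when $d$ is fixed. To describe it for all $d$, put
\[
\Lambda=\max\big\{M^{1/2},\,Md^{-3/4}\big\},\qquad R^*=\min\{\varphi^*,\,d\log\Lambda\}.
\]

\begin{theorem}[Optimal Rate for Convex Multi-Sensor Search]\label{thm:main}
There are constants $C$ and $M_0$, depending only on $\mathcal F$, such that for all $M\ge M_0$, all $d\ge1$ and all priors $p_0$ as above,
\[
\Big(1-C\frac{\log\log M}{\log M}\Big)R^*\ \le\ \underline R\ \le\ \overline R\ \le\ \Big(1+C\frac{\log\log M}{\log M}\Big)R^* .
\]
\end{theorem}

Table \ref{tab:regimes} shows the three regimes.

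\begin{table}[h]
\centering
\begin{tabular}{l||l|l}
\hline
Team size & Rate & Policy\\ \hline
up to about $d\log d/(2\varphi)$ & $M\varphi$ & spherical shells\\
from there to $d^{3/2}$ & $\frac d2\log M$ & spherical shells\\
beyond $d^{3/2}$ & $d\log(M/d^{3/4})$ & random polytopes\\ \hline
\end{tabular}
\caption{First-order rates for $M$ identical sensors of capacity $\varphi$, with $M$ and $d$ large.}
\label{tab:regimes}
\end{table}

Sensors that take turns within a stage, sharing each measurement, still gain $\varphi^*$, because one half-space can be given any prescribed posterior mass. The following immediate consequence of Theorem \ref{thm:main} and Proposition \ref{prop:elementary} therefore locates the point at which the equivalence of joint and sequential sensing \cite{TSH,DC} breaks down.

\begin{corollary}[Critical Team Size]
Let $d\to\infty$ with $\varphi^*/(d\log d)\to\lambda\in(0,\infty)$. Then $\underline R/\varphi^*$ and $\overline R/\varphi^*$ both tend to $\min\{1,1/(2\lambda)\}$. If the modes are restricted to half-spaces, both ratios tend to $0$.
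\end{corollary}

From now on we write $L=\log M$ and $n_0=\lceil L\rceil$, and we assume that $M$ is large. An event is \emph{negligible} if its probability is at most $e^{-cL^2}$. A union of polynomially many (in $M$) negligible events is negligible. The letter $G$ denotes a standard Gaussian vector in $\R^d$.

\section{Asymptotically Optimal Policies for Convex Multi-Sensor Search}
\label{sec:policies}

\subsection{Zoom Procedures}

Suppose that $\lceil L^2\rceil$ sensors observe the same set. By the Bhattacharyya bound, the maximum likelihood estimate of their common indicator is wrong with negligible probability. We call this a \emph{clean query}. At most $2M/L$ sensors thus supply $M'=\lfloor M/L^3\rfloor$ clean queries per stage. In a procedure of $O(L)$ stages we may treat all their answers as correct.

\begin{definition}
A \emph{zoom of rate $\rho>0$} is a randomized policy with a fixed number $n\ge L$ of stages that outputs a nondegenerate axis-parallel box of volume at most $e^{-n\rho}$. For every $x\in[0,1]^d$, the box must contain $x$ with probability at least $1-C/L$ when $X=x$.
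\end{definition}

Errors of a zoom can be repaired by backtracking, so it is enough to construct zooms.

\begin{proposition}\label{prop:zoom}
If there is a zoom of rate $\rho$, then $\underline R\ge(1-C/L)\rho$.
\end{proposition}

\subsection{Search on Spherical Shells}

On a thin shell, convex sets can imitate arbitrary sets down to a small scale.

\begin{lemma}\label{lem:shell}
Let $\Sigma=\{y:r\le|y|^2\le r+\eta\}$ and $E\subset\Sigma$. If $y\in\Sigma$ and $|e-y|^2>\eta$ for all $e\in E$, then $y$ is not in the convex hull of $E$.
\end{lemma}

Indeed, $2\ip{y}{e-y}=|e|^2-|y|^2-|e-y|^2<0$ for every $e\in E$.

Our first policy spends a vanishing fraction of the team on measuring $|X|^2$. This yields little information, but it makes the shell thinner by a factor of about $M$ per stage. The scale in Lemma \ref{lem:shell} then falls by about $M^{1/2}$ per stage in every coordinate. The remaining sensors are free to implement a channel code for the digits of $X$.

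\begin{proposition}\label{prop:shell}
If $d\le M$, there is a zoom of rate $\big(1-C\frac{\log L}{L}\big)\min\{\varphi^*,\frac d2\log M\}$.
\end{proposition}

\subsection{Search with Random Polytopes}

Suppose that the distance from $X$ to the current estimate is known to relative accuracy about $d^{-1/2}$. Consider the maximum of about $e^{\sqrt d}$ random linear functions of the error. This maximum is convex, and it is predictable to within about $d^{-1/4}$ times the spread of a single linear function. Its sublevel sets therefore measure the maximizing linear function $d^{1/4}$ times more accurately than the same number of half-spaces would. Finding out which function is the maximizer takes about $\sqrt d$ queries, so $d$ such measurements need about $d^{3/2}$ sensors. Least squares then gives a new estimate, and dithering makes the new distance predictable to the same relative accuracy.

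\begin{proposition}\label{prop:polytope}
If $d\ge L^4$ and $M\ge L^4d^{3/2}$, there is a zoom of rate $d\log(Md^{-3/4})-Cd\log L$.
\end{proposition}

\section{Upper Bound on Performance of Convex Multi-Sensor Search}
\label{sec:upper}

Consider a deterministic decision tree of depth $N$ with $M$ convex sets at each node, and let $Z^N$ be its noiseless answers. Let $V_N$ be the supremum of $H(Z^N)$ over such trees when $X$ is uniform on $[0,1]^d$. By affine invariance, the supremum is the same on every parallelepiped. By approximating the sets in volume, it may be restricted to trees of polyhedra.

\begin{lemma}\label{lem:reduction}
For every prior and all error models, $\overline R\le\limsup_N V_N/N$.
\end{lemma}

To bound $V_N$, we give the searcher side information that keeps the posterior in one family: the affine images of $\sqrt T\,G$, where the variance $T$ is uniform on $(0,1]$ and is \emph{not revealed}. The next proposition says that one stage can be simulated inside this family at a cost of about $d\log\Lambda$.

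\begin{proposition}[One-Stage Decomposition]\label{prop:onestep}
Let $d\le M$, and let $z(x)\in\{0,1\}^M$ be the vector of indicators of $M$ polyhedra in $\R^d$. To each $t\in(0,1]$ one can assign a random tuple $(\mu,B,\hat z,T^+)$, with $\mu\in\R^d$, $B$ a positive definite matrix, $\hat z\in\{0,1\}^M$ and $T^+\in(0,1]$, that has the following properties. Put $X=\mu+\sqrt{T^+}BG$, with $G$ independent of $t$ and of the tuple.
\begin{enumerate}
\item[(a)] For every $t$, we have $X\sim\mathcal N(0,tI)$, $\ T^+\ge\min\{t,L^{-4}\}$, and $0\le-\log\det B\le CdL$.
\item[(b)] If $t$ is drawn uniformly from $(0,1]$, then
\[
\Pr\{\hat z\ne z(X)\}\le CL^{-4},\qquad E[-\log\det B]\le d\log\Lambda+Cd\log L .
\]
Moreover, the law of the tuple is within $CL^{-4}$, in total variation, of a law under which $T^+$ is uniform on $(0,1]$ and independent of $(\mu,B,\hat z)$.
\end{enumerate}
\end{proposition}

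The two terms in $\Lambda$ arise as follows, ignoring logarithms. We follow a Brownian path toward $X$ until the remaining variance is $\Delta_0\approx(d/M)^2$. About $d$ boundaries are then still nearby, and we reveal the components of $X$ along their normals. These components disclose the remaining variance to accuracy $\Delta_0/\sqrt d$. The final variance $\tau$ thus stays hidden if $\tau\ll d^{3/2}/M^2$. The normals turn as the path proceeds, so the revelation is repeated at smaller scales. At the end, curvature leaves each answer undetermined with probability about $\tau$, which requires $\tau\ll1/M$. Together these conditions give $\tau\approx\Lambda^{-2}$.

Iterating the decomposition, and removing its errors every $n_0$ stages, gives the bound we need.

\begin{proposition}\label{prop:recursion}
If $d\le M$ and $N\ge n_0$, then $V_N\le V_{N-n_0}+n_0\,(d\log\Lambda+Cd\log L)$.
\end{proposition}

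\section{Conclusion}
\label{sec:conclusion}

We determined, to first order in the team size and in every dimension, the optimal rate of entropy reduction for noisy Boolean sensors with convex fields of view. In the unconstrained problem the attainable gain is the same for every posterior. Here it depends on the shape of the posterior, and both of our policies are built to maintain a useful shape. The upper bound shows that, to first order, no other way of shaping the posterior does better in the long run.

The theorem is asymptotic. It does not give the exact rate of a small team, or the constant term in $d\log M+O(1)$ for $d=2,3$. Our policies also use sets of high descriptive complexity, and it would be useful to know how the rate depends on the number of facets allowed. The constraints on platform motion raised in \cite{DC} are not treated here.

\section*{Appendix}

\noindent{\bf Proof of Proposition \ref{prop:elementary}}
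\begin{proof}
On a segment, $M$ convex sets are intervals, and they produce at most $2M$ answer patterns of positive length. So each stage gives at most $\log(2M)$ of information about one coordinate $X_i$ when the other coordinates $X_{-i}$ are known. Since the coordinates are independent,
\[
I(X;D_N)\le\sum_i I(X_i;D_N\mid X_{-i})\le Nd\log(2M).
\]
Similarly, $M$ hyperplanes form at most $\sum_{i\le d}\binom Mi\le(eM/d)^d$ cells, which proves the last claim.

For the lower bound, give each coordinate $\ell=\lfloor M/d\rfloor$ sensors. Place their thresholds so as to cut its posterior into $\ell+1$ intervals of equal mass. The posterior remains a product. Let $J$ be the index of the true interval, $\hat J$ its maximum likelihood estimate, and $\lambda<1$ the largest Bhattacharyya coefficient in $\mathcal F$. Then $\Pr\{\hat J=j'\mid J=j\}\le\lambda^{|j-j'|}$ for $j'\ne j$. Hence $E|\hat J-J|\le C$ and $H(\hat J-J)\le C$. Each coordinate gains at least $\log(\ell+1)-C$ per stage.
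\end{proof}

\noindent{\bf Proof of Proposition \ref{prop:zoom}}
\begin{proof}
By shortening and translating the output box, we may assume that it always lies in $[0,1]^d$. Keep a stack of nested boxes, whose root $Q_0$ contains the support of $p_0$. An epoch has $n+1$ stages, and begins with a clean query of the top box. If the answer is negative and the top box is not the root, remove it. Otherwise run the zoom, rescaled to the top box, and push its output.

Let $h$ be the height of the stack and $g$ the height of the highest box containing $X$, the root having height $0$. In each epoch $2g-h$ changes by $\pm1$. Given $X$ and the past, it increases with probability at least $1-C/L$. After $k$ epochs, therefore, $E[g]\ge E[2g-h]\ge k(1-C/L)$.

The box at height $g$ has volume at most $e^{-gn\rho}\vol Q_0$, and $g$ takes at most $k+1$ values. So the expected posterior entropy is at most
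\[
\log(k+1)+\log\vol Q_0-n\rho k(1-C/L).
\]
Divide by $k(n+1)$, let $k\to\infty$, and use the monotonicity of $I_N$.
\end{proof}

\noindent{\bf Proof of Proposition \ref{prop:shell}}
\begin{proof}
Set aside the sensors needed for $M'$ clean queries. The others, the \emph{coding sensors}, have total capacity $\varphi'\ge(1-C/L)\varphi^*$. Let $K$ be the largest integer with
\[
K\log2\le\min\{\varphi'-M^{2/3},\ \tfrac d2\log M'\}.
\]
Draw $2^K$ codewords, each with one bit per coding sensor, independently from the capacity-achieving input distributions. The information density of a codeword and its output has mean $\varphi'$ and variance at most $CM$. Decode by comparing information densities with the threshold $\varphi'-\frac12M^{2/3}$. Chebyshev's inequality and the union bound show that each message has error probability, averaged over the code, at most $CM^{-1/3}+\exp(-\frac12M^{2/3})$.

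Let $y=x+\omega$, with $\omega$ uniform on $[0,1)^d$ and known to the searcher. List the binary digits of $y\in[0,2)^d$ in one string: first the $d$ units digits, then the $d$ halves digits, and so on. The zoom has $9+n_0$ stages. In every stage, the clean queries are nested balls that divide the known interval for $|y|^2$ into $M'$ equal parts. Before stage $9+i$, the point $y$ thus lies in a known shell $\Sigma$ with $\eta=4d\,(M')^{-8-i}$.

Stage $9+i$, for $1\le i\le n_0$, conveys the $i$th block of $K$ digits. This block is constant on each dyadic cube of side
\[
h_i=2^{1-\lceil iK/d\rceil}\ge(M')^{-i/2}.
\]
The \emph{core} of such a cube is the concentric closed cube of side $(1-2M^{-3})h_i$. Since $y$ is uniform modulo $h_i$, it lies in a core except with probability $2dM^{-3}\le2M^{-2}$. The squared distance between distinct cores is at least $4M^{-6}(M')^{-i}$. This exceeds $\eta$, because $dM^6<(M')^8$.

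For each coding sensor, take the cubes whose $i$th block has a codeword with bit $1$ at that sensor. Intersect the union of their cores with $\Sigma$, and let the sensor observe the convex hull. By Lemma \ref{lem:shell}, if $y$ lies in a core, the indicators of the coding sensors form exactly the codeword of the $i$th block of $y$.

All $n_0$ blocks are therefore decoded with probability at least $1-CLM^{-1/3}$. They determine a box of volume $2^{d-Kn_0}$. Since $d\le CK$, the rate is at least $(1-C/L)K\log2$. Finally, $\log M'\ge L-C\log L$.
\end{proof}

\noindent{\bf Proof of Proposition \ref{prop:polytope}}
\begin{proof}
Only clean queries are used. Put $\kappa=L/\sqrt d\le1/L$ and $t=\kappa^{-1/2}$. The searcher keeps a point $\hat x$ and a radius $r$ such that $v=(x-\hat x)/r$ satisfies
\begin{equation}\label{eq:invariant}
\big||v|^2-1\big|\le\kappa .
\end{equation}
Initially this holds with $r=3d$ and any $\hat x$ of norm $3d$. We describe one stage, in the coordinate $v$. It consists of $C_1d$ independent trials, where $C_1$ is a large integer constant. Let $\ell=\lfloor M'/(2C_1d)\rfloor$ and $q=1/(t\ell)$.

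\smallskip\emph{One trial.}
Let $\bar\Phi$ be the Gaussian tail function and $n_t=\lceil1/\bar\Phi(t)\rceil$. Draw $n_t$ independent standard Gaussian vectors $a_l$, labeled by distinct strings of $\lceil\log_2n_t\rceil\le C\sqrt d$ bits. Draw also $\omega$ uniform on $[0,1]$. Query the following convex sets:
\begin{enumerate}
\item[(i)] for each bit position and each bit value, the set where $\ip{a_l}{v}\le t$ for all labels $l$ with that value in that position;
\item[(ii)] the set where $\max_l\ip{a_l}{v}\le t+1/t$;
\item[(iii)] the sets where $\max_l\ip{a_l}{v}\le t+(i+\omega)q$, for $i=-1,0,\dots,\ell$.
\end{enumerate}
Since $M\ge L^4d^{3/2}$, all the trials together use at most $M'$ queries.

The trial \emph{succeeds} if exactly one inner product exceeds $t$, and this one is at most $t+1/t$. Exactly one exceeds $t$ if and only if, in each bit position, exactly one of the two sets in (i) excludes $v$. So the searcher recognizes a success and learns the corresponding vector $a$. The midpoint of the interval found in (iii) equals $\ip av+e$. Given all the Gaussian vectors, $e$ is uniform on $[-q/2,q/2]$.

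By \eqref{eq:invariant}, both $t^2/|v|^2$ and $(t+1/t)^2/|v|^2$ equal $t^2+O(1)$. Since $\bar\Phi(t)\asymp e^{-t^2/2}/t$, a given inner product exceeds $t$ with probability at most $C\bar\Phi(t)$, and lies in $(t,t+1/t]$ with probability at least $c\bar\Phi(t)$. The success probability is thus bounded below by an absolute constant. We choose $C_1$ so that at least $16d$ trials succeed, except with probability $e^{-cd}$.

\smallskip\emph{Least squares.}
Let the rows of $A$ be the vectors $a$ from the first $16d$ successes. Success depends only on components along $v$. So, in an orthonormal basis starting with $v/|v|$, we have $A=[\,\xi\mid\Xi\,]$, where $\Xi$ is a standard Gaussian matrix independent of the column $\xi$. All entries of $\xi$ are at least $1$, so $|\xi|\ge4\sqrt d$.

The singular values of a standard Gaussian $n_1\times n_2$ matrix, $n_1\ge n_2$, lie within $\sqrt{n_2}+u$ of $\sqrt{n_1}$, except with probability $2e^{-u^2/2}$ \cite[Theorem II.13]{DS}. Apply this with $u=\sqrt d$ to $\Xi$, and to its projection onto the orthogonal complement of $\xi$. Outside a negligible event, we obtain for all $z=(z_1,z')$
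\[
|\Xi z'|\le6\sqrt d\,|z'|,\qquad |Az|\ge\sqrt d\,|z'|,\qquad 4\sqrt d\,|z_1|\le|Az|+|\Xi z'|\le7|Az| .
\]
Hence all eigenvalues of $\Gamma=(A^TA)^{-1}$ are at most $9/d$, and at least $d-1$ of them are at least $1/(36d)$.

The searcher knows $y=Av+e$, where $e$ is now the vector of quantization errors. Set
\[
\hat x^+=\hat x+r\,\Gamma A^Ty,\qquad r^+=rq\sqrt{\tr\Gamma/12}\ \le\ rq .
\]
Then $x-\hat x^+=-r\,\Gamma A^Te$. Given $A$, the entries of $e$ are independent and symmetric, with variance $q^2/12$ and kurtosis below $3$. So the new vector $v^+$ satisfies
\[
E\big[|v^+|^2\mid A\big]=1,\qquad \operatorname{Var}\big(|v^+|^2\mid A\big)\le\frac{2\tr(\Gamma^2)}{(\tr\Gamma)^2}\le\frac Cd .
\]
By Chebyshev's inequality, \eqref{eq:invariant} persists except with probability $C/L^2$.

After $n_0$ stages, output the cube of side $12d\,q^{n_0}$ centered at $\hat x$. (If an update is undefined, leave $\hat x$ and $r$ unchanged.) This cube contains $x$ with probability at least $1-C/L$. The stated rate follows from $1/q\ge Md^{-3/4}L^{-4}$ and $\log(12d)\le Cn_0$.
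\end{proof}

\noindent{\bf Proof of Lemma \ref{lem:reduction}}
\begin{proof}
Generate the noise and the policy's random choices from a variable $\Omega$ independent of $X$. Given $\Omega$, the policy is a deterministic tree, and $I(X;D_N)\le H(Z^N\mid\Omega)$.

Fix $\varepsilon>0$. Choose a mixture of $K_\varepsilon$ uniform distributions on cubes that is within $\varepsilon$ of $p_0$ in total variation. Couple the two distributions and apply Fano's inequality. Every tree then satisfies
\[
H(Z^N)\le V_N+\log K_\varepsilon+\log2+\varepsilon NM\log2
\]
under $p_0$. Divide by $N$, let $N\to\infty$, and then let $\varepsilon\to0$.
\end{proof}

\noindent{\bf Proof of Proposition \ref{prop:onestep}}

\smallskip
We need a lemma on convex functions. For a convex $1$-Lipschitz function $f$ on $\R^d$, fix a measurable subgradient $\nabla f$ and put
\[
b_f(x,\sigma)=E f(x+\sigma G)-f(x).
\]
This is nonnegative and nondecreasing in $\sigma$. Call a random vector $Y$ \emph{$\sigma$-dominated} if $E\psi(Y)\le E\psi(\sigma G)$ for all convex $\psi\ge0$. By Jensen's inequality, a centered Gaussian vector with covariance at most $\sigma^2I$ is $\sigma$-dominated, and so is any conditional expectation of it.

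\begin{alemma}\label{lem:convex}
Fix $f$ and $x$, and let $Y$ be $\sigma$-dominated. Outside a negligible event,
\begin{align}
0\le f(x+Y)-f(x)-\ip{\nabla f(x)}{Y}&\le4\,b_f(x,L\sigma),\label{eq:c1}\\
|f(x+Y)-f(x)|&\le L\sigma+4\,b_f(x,L\sigma),\label{eq:c2}\\
b_f(x+Y,L\sigma)&\le3\,b_f(x,2L\sigma).\label{eq:c3}
\end{align}
\end{alemma}

\begin{proof}
Let $\phi(y)=f(x+y)-f(x)-\ip{\nabla f(x)}y$. This function is convex and nonnegative, and $E\phi(L\sigma G)=b_f(x,L\sigma)=:b$. If $b=0$ then $\phi\equiv0$, and \eqref{eq:c1} holds. Otherwise, by Markov's inequality, the closed symmetric convex set
\[
\mathcal C=\{y:\ \phi(L\sigma y)\le4b,\ \ \phi(-L\sigma y)\le4b\}
\]
has Gaussian measure at least $1/2$. It contains the ball of radius $1/2$, since otherwise it would lie in a slab of measure less than $1/2$. Let $\|\cdot\|$ be its gauge. Gaussian concentration \cite{Ledoux} gives $\Pr\{\|G\|>1+2u\}\le e^{-u^2/2}$, so $E\exp(c\|G\|^2)\le2$. By domination the same bound holds for $Y/\sigma$. Thus $Y/(L\sigma)\in\mathcal C$ outside a negligible event, which proves \eqref{eq:c1}.

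Domination also gives $\Pr\{|\ip{\nabla f(x)}Y|>L\sigma\}\le2e^{-L^2/2}$, and \eqref{eq:c2} follows. Finally, convexity and $\phi\ge0$ give
\[
b_f(x+Y,L\sigma)\le E_G\,\phi(Y+L\sigma G)\le\tfrac12\phi(2Y)+\tfrac12b_f(x,2L\sigma).
\]
Apply \eqref{eq:c1} to the $2\sigma$-dominated vector $2Y$ to obtain \eqref{eq:c3}.
\end{proof}

\begin{proof}[Proof of the proposition]
Put
\[
\delta=L^{-4},\quad a=L^{-5},\quad k=\lceil L^2\rceil,\quad\epsilon=M^{-6},\quad\Delta_0=L^{-20}(d/M)^2 .
\]
Let $J$ be the first index with $2^{-J}\Delta_0\le L^{-24}\Lambda^{-2}$. Set $\Delta_j=2^{-j}\Delta_0$ and $\sigma_j=\sqrt{2\Delta_j}$ for $0\le j\le J$. Set also $\tau=\Delta_J$ and $\Delta_{J+1}=0$. Then $1\le J\le CL$, and
\begin{equation}\label{eq:tau}
\tau\ge\tfrac12L^{-24}\Lambda^{-2}\ge M^{-3},\qquad \tau\le L^{-24}/M,\qquad \tau/\Delta_0\le L^{-4}d^{-1/2}.
\end{equation}

\emph{Step 1: A realization of $X$.}
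Draw $s=(s_1,\dots,s_k)$ uniformly from $[0,a]^k$. Let $\mathcal T$ be the set of multiples of $\tau$ in $[\delta,1-\delta]$. If possible, write
\[
t=|s|^2+u+S\qquad\text{with }u\in\mathcal T,\quad S\in(\delta\tau,\tau].
\]
If this is not possible, \emph{abort} and output $\mu=0$, $B=I$, $\hat z=0$, $T^+=t$. Note that $|s|^2+\tau\le\delta/2$. So for uniform $t$, the abort probability is the same for every $s$, and is at most $4\delta$. Given no abort, $s$, $u$ and $S$ are independent and uniform on their ranges. Everything below is conditional on no abort.

Draw independently standard Gaussian vectors $g=(g_1,\dots,g_k)$ and a standard Brownian motion $\beta$ in $\R^d$. With $S'=(1-\epsilon)S$, put
\[
W_j=\sum_is_ig_i+\beta(u-\Delta_j),\qquad X'=\sum_is_ig_i+\beta(u+S'),\qquad X=\sum_is_ig_i+\beta(u+S).
\]
Given $t$ and $s$, we have $X\sim\mathcal N(0,tI)$.

\smallskip\emph{Step 2: From sets to functions.}
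Write one of the polyhedra as $A=\{x:\ip{w_l}x\le\alpha_l\text{ for all }l\}$, with unit vectors $w_l$. If some $\alpha_l<-L$, then $X\in A$ is negligible, and we predict the answer $0$. Otherwise define, for each $i\le k$ for which the index set is nonempty,
\[
f_{A,i}(x)=\max_{l:\ \ip{w_l}{g_i}\ge1}\ \frac{\ip{w_l}x-\alpha_l}{\ip{w_l}{g_i}} .
\]
This function is convex and $1$-Lipschitz, is nonpositive on $A$, and satisfies
\begin{equation}\label{eq:shift}
f_{A,i}(x+rg_i)=f_{A,i}(x)+r\qquad(r\in\R).
\end{equation}
We claim that, outside a negligible event,
\begin{equation}\label{eq:cover}
X\in A\iff f_{A,i}(X)\le0\text{ for all }i .
\end{equation}
Condition on $t$, $s$ and $X\notin A$, and let $l$ be the first constraint that $X$ violates. The vector $(\ip{w_l}{g_i})_{i\le k}$ is then Gaussian. Its means are $s_i\ip{w_l}X/t\ge-aL/\delta=-1$. Its covariance $I-ss^T/t$ is at most $I$ and has determinant at least $1/2$. After centering, its density is therefore at most $\sqrt2$ times the standard density. So the probability that all its entries are below $1$ is at most $\sqrt2\,(1-\bar\Phi(2))^k$, which is negligible. If entry $i$ is at least $1$, then $f_{A,i}(X)>0$. This proves \eqref{eq:cover}.

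It remains to predict the signs of at most $kM$ functions.

\smallskip\emph{Step 3: The side information.}
We define increasing records $\mathcal R_j$, increasing orthogonal projections $P_j$, and decreasing lists $\mathcal U_j$ of \emph{unresolved} functions. The record $\mathcal R_j$ will determine $P_j$, $\mathcal U_j$ and the center
\[
\mu_j=P_jX'+(I-P_j)W_j .
\]
Start with $\mathcal R_0=(s,u,g,W_0)$, $P_0=0$, and
\[
\mathcal U_0=\{f:\ |f(W_0)|\le L\sigma_0+4b_f(W_0,L\sigma_0)\}.
\]
For $f\notin\mathcal U_0$, predict the sign of $f(W_0)$.

For $j=0,\dots,J$, let $P_{j+1}$ project onto the span of the range of $P_j$ and the vectors $\nabla f(\mu_j)$, $f\in\mathcal U_j$. Form $\mathcal R_{j+1}$ by adding to $\mathcal R_j$ the two vectors
\[
\zeta_j=(P_{j+1}-P_j)(X'-W_j),\qquad\zeta_j'=(I-P_{j+1})(W_{j+1}-W_j).
\]
Then $\mu_{j+1}=\mu_j+\zeta_j+\zeta_j'$. For $f\in\mathcal U_j$, the new record determines
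\[
\hat f_j=f(\mu_j)+\ip{\nabla f(\mu_j)}{\zeta_j}=f(\mu_j)+\ip{\nabla f(\mu_j)}{X'-\mu_j}.
\]
Put
\[
\mathcal U_{j+1}=\{f\in\mathcal U_j:\ |\hat f_j|\le4b_f(\mu_j,L\sigma_j)\}.
\]
For $f\in\mathcal U_j\setminus\mathcal U_{j+1}$, predict the sign of $\hat f_j$. Functions in $\mathcal U_{J+1}$ receive an arbitrary fixed sign.

Obtain $\hat z$ from the predicted signs by the rule \eqref{eq:cover}. With $P=P_{J+1}$, output
\[
\mu=\mu_{J+1},\qquad B=\sqrt\tau\,\big(I-P+\sqrt\epsilon\,P\big),\qquad T^+=S/\tau .
\]
The triple $(\mu,B,\hat z)$ is a function of $\mathcal R_{J+1}$ alone.

\smallskip\emph{Step 4: Conditional laws.}
Given $(S,\mathcal R_j)$, the increments of $(I-P_j)\beta$ on $[u-\Delta_j,\,u+S']$ form a standard Brownian motion in the range of $I-P_j$. This follows by induction, because $P_{j+1}$ is determined by $\mathcal R_j$, and because orthogonal components and disjoint increments of a Brownian motion are independent. Thus, given $(S,\mathcal R_j)$, the vectors $\zeta_j$ and $\zeta_j'$ are independent, with
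\begin{equation}\label{eq:laws}
\zeta_j\sim\mathcal N\big(0,(\Delta_j+S')(P_{j+1}-P_j)\big),\qquad
\zeta_j'\sim\mathcal N\big(0,(\Delta_j-\Delta_{j+1})(I-P_{j+1})\big).
\end{equation}
Also, given $(S,\mathcal R_{J+1})$, the vector $X-\mu=(X'-\mu)+(X-X')$ is centered Gaussian with covariance $S'(I-P)+\epsilon SI=T^+B^2$. Since
\begin{equation}\label{eq:det}
-\log\det B=\tfrac d2\log(1/\tau)+3L\rank P,
\end{equation}
part (a) follows.

We shall apply Lemma \ref{lem:convex} to three vectors, each of which is $\sigma_j$-dominated for $j\le J$. Write $\mathcal H_j=(s,u,S,g,W_0,\dots,W_j)$.
\begin{itemize}
\item Given $(S,\mathcal R_j)$, the vector $X'-\mu_j$ is centered Gaussian with covariance $(\Delta_j+S')(I-P_j)$.
\item Given $\mathcal H_j$, the vector $\xi=X'-W_j$ is centered Gaussian with covariance $(\Delta_j+S')I$.
\item Given $\mathcal H_j$, the record $\mathcal R_j$ amounts to the measurements $P_1\xi,\dots,P_j\xi$, where each projection is determined by the preceding measurements. Given these, $(I-P_j)\xi$ is centered. So $\mu_j-W_j=P_j\xi$ is a conditional expectation of $\xi$.
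\end{itemize}
For a function $f$, put $b_j=b_f(W_j,2L\sigma_j)$. Outside one negligible event, for all $f$ and all $j\le J$,
\begin{align}
|f(X')-\hat f_j|&\le4b_f(\mu_j,L\sigma_j)\qquad\text{if }f\in\mathcal U_j,\label{eq:g1}\\
|f(X')-f(W_j)|&\le L\sigma_j+4b_f(W_j,L\sigma_j),\label{eq:g2}\\
b_f(\mu_j,L\sigma_j)&\le3b_j .\label{eq:g3}
\end{align}
When these hold, every $f\notin\mathcal U_{J+1}$ is assigned the true sign of $f(X')$. Furthermore,
\begin{equation}\label{eq:unres}
f\in\mathcal U_0\ \Rightarrow\ |f(X')|\le2L\sigma_0+8b_0,\qquad
f\in\mathcal U_{j+1}\ \Rightarrow\ |f(X')|\le24b_j .
\end{equation}

\smallskip\emph{Step 5: Few functions stay unresolved.}
From now on $t$ is uniform. We show that for $f=f_{A,i}$, $j\le J$ and $0\le r\le1$, the event $\mathcal E=\{|f(X')|\le r+24b_j\}$ satisfies
\begin{equation}\label{eq:key}
\Pr(\mathcal E)\le C(L^5r+L^9\Delta_j).
\end{equation}
Condition on $g$ and on all $s_l$ with $l\ne i$. Put
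\[
\tilde f(x)=f\Big(x+\sum_{l\ne i}s_lg_l\Big),\qquad F(v)=E\tilde f(\beta(v)).
\]
The function $F$ is continuous and nondecreasing, and $F(2)-F(0)\le\sqrt{2d}$. Write $v=u-\Delta_j$ and $h=(2L\sigma_j)^2$, so that $0\le v\le1$ and $\tau\le h\le1$. By \eqref{eq:shift},
\[
f(X')=s_i+\tilde f(\beta(u+S')),\qquad f(W_j)=s_i+\tilde f(\beta(v)),
\]
and $b_j$ does not depend on $s_i$. Its conditional mean is
\[
\theta:=E[b_j\mid u]=F(v+h)-F(v).
\]
There are two cases.

If $|F(v)|\le2L+6$, integrate over $s_i$ first. This gives $\Pr(\mathcal E\mid u)\le(2r+48\theta)/a$.

Suppose instead that $|F(v)|>2L+6$. By Gaussian concentration, $|\tilde f(\beta(v))-F(v)|\le L$ outside a negligible event. Together with \eqref{eq:g2}, the event $\mathcal E$ then forces $|F(v)|\le L+3+28b_j$, and hence $b_j\ge|F(v)|/56$. By Markov's inequality, $\Pr(\mathcal E\mid u)$ is at most $56\,\theta/|F(v)|$ plus a negligible term.

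In both cases, up to a negligible term,
\[
\Pr(\mathcal E\mid u)\le\frac{2r}a+\frac{CL}a\min\Big\{1,\frac{\theta}{1+|F(v)|}\Big\}
\le\frac{2r}a+\frac{CL}a\int_{F(v)}^{F(v+h)}\frac{dy}{1+|y|}.
\]
As $u$ ranges over $\mathcal T$, the intervals $[v,v+h)$ lie in $[0,2]$ and cover each point at most $2h/\tau$ times. Also $|\mathcal T|\ge1/(2\tau)$. So the average of the integral over $u$ is at most
\[
4h\int_{F(0)}^{F(2)}\frac{dy}{1+|y|}\le8h\log(1+\sqrt{2d})\le CL^3\Delta_j .
\]
The negligible term is absorbed because $\Delta_j\ge M^{-3}$. This proves \eqref{eq:key}.

Sum \eqref{eq:key} over the at most $2L^2M$ functions and use \eqref{eq:unres}. We obtain
\begin{equation}\label{eq:counts}
E|\mathcal U_0|\le Cd/L^2,\qquad E|\mathcal U_{j+1}|\le CL^{11}M\Delta_j\quad(0\le j\le J).
\end{equation}

\smallskip\emph{Step 6: Proof of (b).}
By \eqref{eq:tau} and \eqref{eq:counts}, the list $\mathcal U_{J+1}$ is empty except with probability $CL^{-13}$. Since $E|X-X'|^2\le\epsilon\tau d\le M^{-6}$, we have $|X-X'|\le M^{-2}$ except with probability $M^{-2}$. For each function, integration over $s_i$ gives $\Pr\{|f(X')|\le M^{-2}\}\le2M^{-2}/a$. So all functions have the same sign at $X$ as at $X'$, except with probability $CL^7/M$. With \eqref{eq:cover}, Step 4 and the abort probability, this gives $\Pr\{\hat z\ne z(X)\}\le CL^{-4}$.

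Next, $E[\rank P]\le(J+1)E|\mathcal U_0|\le Cd/L$. The bound on $E[-\log\det B]$ now follows from \eqref{eq:tau} and \eqref{eq:det}.

It remains to show that the record hides $S$. Let $Q_S$ be the law of $\mathcal R_{J+1}$ given $S$, and let $Q_0$ be the law obtained by putting $S'=0$ in \eqref{eq:laws}. Only the conditional laws of the $\zeta_j$ depend on $S$, and $\zeta_j$ has at most $|\mathcal U_j|$ coordinates. For $x\ge0$, the divergence $D(\mathcal N(0,1+x)\,\|\,\mathcal N(0,1))$ is at most $x^2/4$. The chain rule, \eqref{eq:tau} and \eqref{eq:counts} give
\[
I(S;\mathcal R_{J+1})\le E\,D(Q_S\|Q_0)\le\sum_{j=0}^JE|\mathcal U_j|\,\frac{\tau^2}{\Delta_j^2}
\le CL^{-8}+CL^{11}M\tau\sum_{j=1}^J\frac\tau{\Delta_j}\le CL^{-8}.
\]
By Pinsker's inequality, the law of $(\mathcal R_{J+1},S)$ is within $CL^{-4}$ of the product of its marginals. The law of $S/\tau$ is within $\delta$ of the uniform law on $(0,1]$, and the abort probability is at most $4\delta$. This completes the proof.
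\end{proof}

\noindent{\bf Proof of Proposition \ref{prop:recursion}}

\smallskip
We use a crude decomposition that makes no errors.

\begin{alemma}\label{lem:crude}
Let $X$ be uniform on a parallelepiped $\Pi$, and let $n$ convex sets be given. Up to a null set, $\Pi$ has a countable partition into parallelepipeds on each of which all $n$ indicators are almost everywhere constant, such that the part $\Pi'$ containing $X$ satisfies
\[
E\log(\vol\Pi/\vol\Pi')\le Cd\log(2dn).
\]
\end{alemma}

\begin{proof}
We may assume that $\Pi=[0,1]^d$, and ignore sets that are null or equal to $\R^d$. Take the maximal dyadic cubes whose interiors meet none of the boundaries.

The sublevel sets of the signed distance to a convex set are convex. By monotonicity of surface area, each of their boundaries has area at most $2d$ inside the cube. By the coarea formula, the points of the cube within distance $r$ of one given boundary thus have volume at most $4dr$. Hence the side of $\Pi'$ is less than $2^{-j}$ with probability at most $4nd^{3/2}2^{-j}$. Summing the minimum of this bound and $1$ over $j$ proves the lemma.
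\end{proof}

\begin{proof}[Proof of the proposition]
Let $\Theta$ denote a quantity of the form $n_0(d\log\Lambda+Cd\log L)$, and let $\nu$ be the law of $\sqrt{T_0}\,G$ with $T_0$ uniform on $(0,1]$. We first prove the following claim.

\smallskip\emph{Claim.} Let $X\sim\nu$. Given a tree of polyhedra and one further convex set, there is a random parallelepiped $\Pi$ with these properties: given $\Pi$, the point $X$ is uniform on $\Pi$; the answers $Z^{n_0}$ and the indicator of the further set are almost everywhere constant on $\Pi$; and $E\log^+(1/\vol\Pi)\le\Theta$.

\smallskip
We construct states $(\mathcal A_i,\hat z^{\,i},T_i)$, where $\mathcal A_i$ is an affine map and $\hat z^{\,i}$ is a node at depth $i$. Start from the identity, the root and $T_0$. Given state $i$, apply Proposition \ref{prop:onestep} with $t=T_i$ to the preimages under $\mathcal A_i$ of the sets at node $\hat z^{\,i}$. Put $\mathcal A_{i+1}(x)=\mathcal A_i(\mu+Bx)$, append $\hat z$ to $\hat z^{\,i}$, and let $T_{i+1}=T^+$. Finally, set $X=\mathcal A_{n_0}(\sqrt{T_{n_0}}\,G)$.

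By part (a) and backward induction, the law of $X$ given the states up to $i$ is that of $\mathcal A_i(\sqrt{T_i}\,G)$. In particular $X\sim\nu$. By part (b) and induction, the law of state $i$ is within $CiL^{-4}\le CL^{-3}$ of a law under which $T_i$ is uniform and independent of $(\mathcal A_i,\hat z^{\,i})$. So each step mispredicts the answers at its node with probability at most $CL^{-3}$, and
\[
\Pr\{Z^{n_0}\ne\hat z^{\,n_0}\}\le CL^{-2}.
\]
Using also the deterministic bound in (a), the linear part $B_*$ of $\mathcal A_{n_0}$ satisfies $\det B_*\le1$ and $E[-\log\det B_*]\le\Theta$. Moreover $T_{n_0}\ge\min\{T_0,L^{-4}\}$.

A standard Gaussian variable is the product of a uniform variable on $[-1,1]$ and an independent $\chi_3$ variable. Represent each coordinate of $G$ in this way, and condition on the states and the $\chi_3$ variables. Then $X$ is uniform on a parallelepiped $\Pi_0$, and
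\[
E\log^+(1/\vol\Pi_0)\le E[-\log\det B_*]+\tfrac d2E\log(1/T_{n_0})+Cd\le\Theta .
\]
Apply Lemma \ref{lem:crude} in $\Pi_0$ to the further set and to the $n_0M$ sets on the predicted path. This costs at most $CdL$. On each resulting part, the prediction is either correct almost everywhere or wrong almost everywhere. On the wrong parts, which have total probability at most $CL^{-2}$, apply the lemma $n_0$ more times, following the true path one node at a time. The expected extra cost is at most $CL^{-2}\cdot n_0dL\le Cd$. This proves the claim.

\smallskip
We now pass from $\nu$ to the cube. Fix a tree of polyhedra of depth $N$. Let $\xi\sim\nu$, let $w$ be independent and uniform on $[-M^{-2},1+M^{-2}]^d$, and put
\[
X=w+M^{-3}\xi,\qquad\mathcal E=\{\|\xi\|_\infty\le M,\ X\in[0,1]^d\}.
\]
Then $\Pr(\mathcal E)\ge1-3/M$. Given $\mathcal E$, the point $X$ is exactly uniform on $[0,1]^d$, because this is so for each fixed $\xi$ with $\|\xi\|_\infty\le M$.

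For fixed $w$, the event $\mathcal E$ says that $\xi$ lies in a convex set. Apply the claim to $\xi$, with this set and the rescaled tree, and map the result back to the coordinate $X$. We obtain a parallelepiped $\Pi$ such that $X$ is uniform on $\Pi$ given $(w,\Pi)$, the event $\mathcal E$ is determined by $(w,\Pi)$, and $Z^{n_0}$ is almost everywhere constant on $\Pi$. Also $E\log^+(1/\vol\Pi)\le\Theta+3dL$.

Now condition on $\mathcal E$. The point $X$ is uniform on the cube, and it is still uniform on $\Pi$ given $\Pi$. Therefore
\[
H(Z^N)\le I(X;\Pi)+H(Z^N\mid\Pi)\le\frac{\Theta+3dL}{1-3/M}+V_{N-n_0}.
\]
The first term on the right is again of the form $\Theta$. Take the supremum over trees.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:main}}
\begin{proof}
Since $\log\Lambda\ge L/2$, an error of $Cd\log L$ is at most a fraction $C(\log L)/L$ of $d\log\Lambda$. Note also that $R^*=\varphi^*$ whenever $d\ge M$.

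For the upper bound, $\overline R\le\varphi^*$ always holds. If $d\le M$, Lemma \ref{lem:reduction} and Proposition \ref{prop:recursion} give $\overline R\le d\log\Lambda+Cd\log L$.

For the lower bound, by Proposition \ref{prop:zoom} it suffices to find a zoom of rate $(1-C\frac{\log L}L)R^*$. If $d>M$, use a zoom in the first $M$ coordinates. So assume $d\le M$.
\begin{itemize}
\item If $M<L^4d^{3/2}$, then $\Lambda\le L^2M^{1/2}$, and Proposition \ref{prop:shell} applies.
\item If $M\ge L^4d^{3/2}$ and $d\ge L^4$, Proposition \ref{prop:polytope} applies.
\item If $d<L^4$, use $\lfloor M'/d\rfloor\ge M/L^8$ equally spaced clean thresholds per coordinate in each of $n_0$ stages. This zoom has rate at least $d\log M-8d\log L$, and $M\ge\Lambda$.\qedhere
\end{itemize}
\end{proof}

\begin{thebibliography}{99}

\bibitem{Stone} L.~D. Stone, \emph{Theory of Optimal Search}. Academic Press, 1975.

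\bibitem{Horstein} M.~Horstein, ``Sequential transmission using noiseless feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~9, pp. 136--143, 1963.

\bibitem{BZ} M.~V. Burnashev and K.~Sh. Zigangirov, ``An interval estimation problem for controlled observations,'' \emph{Problemy Peredachi Informatsii}, vol.~10, no.~3, pp. 51--61, 1974.

\bibitem{JFS} B.~Jedynak, P.~I. Frazier, and R.~Sznitman, ``Twenty questions with noise: Bayes optimal policies for entropy loss,'' \emph{J. Appl. Probab.}, vol.~49, pp. 114--136, 2012.

\bibitem{TSH} T.~Tsiligkaridis, B.~M. Sadler, and A.~O. Hero, ``Collaborative 20 questions for target localization,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, pp. 2233--2252, 2014.

\bibitem{DC} H.~Ding and D.~A. Casta\~n\'on, ``Optimal solutions for adaptive search problems with entropy objectives,'' arXiv:1508.04127, 2015.

\bibitem{Nowak} R.~D. Nowak, ``The geometry of generalized binary search,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011; arXiv:0910.4397.

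\bibitem{CJ} S.-E. Chiu and T.~Javidi, ``Low complexity sequential search with size-dependent measurement noise,'' arXiv:2005.07814, 2020.

\bibitem{Snir} M.~Snir, ``On parallel searching,'' \emph{SIAM J. Comput.}, vol.~14, pp. 688--708, 1985.

\bibitem{RRS} A.~R\'enyi, C.~R\'enyi, and J.~Sur\'anyi, ``Sur l'ind\'ependance des domaines simples dans l'espace euclidien \`a $n$ dimensions,'' \emph{Colloq. Math.}, vol.~2, pp. 130--135, 1951.

\bibitem{Nazarov} F.~Nazarov, ``On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure,'' in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1807. Springer, 2003, pp. 169--187.

\bibitem{Ball} K.~Ball, ``The reverse isoperimetric problem for Gaussian measure,'' \emph{Discrete Comput. Geom.}, vol.~10, pp. 411--420, 1993.

\bibitem{GS} R.~M. Gray and T.~G. Stockham, ``Dithered quantizers,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, pp. 805--812, 1993.

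\bibitem{FRPU} U.~Feige, P.~Raghavan, D.~Peleg, and E.~Upfal, ``Computing with noisy information,'' \emph{SIAM J. Comput.}, vol.~23, pp. 1001--1018, 1994.

\bibitem{Eldan} R.~Eldan, ``Thin shell implies spectral gap up to polylog via a stochastic localization scheme,'' \emph{Geom. Funct. Anal.}, vol.~23, pp. 532--569, 2013.

\bibitem{LM} S.~Lovett and R.~Meka, ``Constructive discrepancy minimization by walking on the edges,'' \emph{SIAM J. Comput.}, vol.~44, pp. 1573--1582, 2015.

\bibitem{Livshyts} G.~Livshyts, ``Maximal surface area of a convex set in $\R^n$ with respect to log concave rotation invariant measures,'' in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2116. Springer, 2014.

\bibitem{DS} K.~R. Davidson and S.~J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~1. North-Holland, 2001, pp. 317--366.

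\bibitem{Ledoux} M.~Ledoux, \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.

\end{thebibliography}
\end{document}
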